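# Certifying Agent Quality from Inconclusive Experiments: Instance-Optimal Confidence Bounds under Unknown Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

The decisions of an autonomous agent are often tested by experiments that share users, overlap in time, and are individually inconclusive. Cho, Lindon and Kallus (2026) bound the number of correct decisions in expectation. We determine how much can be certified with confidence. Under their assumptions, no confidence set can pool inconclusive evidence. Pooling becomes possible when the correctness of a decision is settled before its data are drawn, even if decisions are chosen adaptively and simultaneous outcomes are arbitrarily dependent. We turn their estimators into anytime-valid confidence bounds by adding a radius that measures dependence from the data, and we prove an oracle inequality for this radius. For win–loss experiments, we give one lower confidence bound that is optimal for every distribution of nonnegative effects with at least half its mass at zero, up to logarithmic factors in an explicit penalty. With $n$ outcomes per experiment, unknown dependence costs a relative error of order $n^{-1/2}$ in each tail count, up to logarithms. This gives an exact phase boundary for certifying rare and weak improvements.

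## 1. Introduction

Coding and science agents can propose changes faster than anyone can test them conclusively. A deployment may contain thousands of experiments, run on the same users and each suggested by earlier results. Few of them establish that a particular change helped. Together, they may still show that many changes did.

Cho, Lindon and Kallus (2026), hereafter CLK, formulate this as null proportion estimation with sequences of $e$-values. Their estimators bound agent quality in expectation and can be nearly sharp. They also construct confidence sets, without an optimality theory, and leave open what stronger assumptions would buy.

The obstacle is dependence. For independent tests, Meinshausen and Rice (2006) certify signals that are too weak to be discovered one at a time. When the coupling of the tests is unrestricted, an excess of mildly favorable results could come from one shared accident. Weighted averaging is then the only admissible way to merge $e$-values (Wang, 2025).

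An agent's trajectory records more than one number per experiment. It shows how all the evidence moved in every round, and ordinary dependence is visible in those movements. A rare common shock that happened not to occur remains invisible. We measure the visible part and show that the invisible part has a small, unavoidable price.

We make four contributions.

1. **A barrier.** A confidence set valid over CLK's class must leave every individually inconclusive decision undetermined (Proposition 1).

2. **Inference.** For labels settled in advance, we give finite-sample confidence bounds computed by a semidefinite program (Theorem 1). Under any dependence, their variance term is within a constant factor of an oracle's, plus an explicit remainder (Theorem 2).

3. **Instance-wise sharpness.** For win–loss experiments, we characterize the number of correct decisions that any valid method can certify. One procedure attains this characterization, up to logarithmic factors in its penalty, without knowing the effects or the dependence (Theorems 3 and 4).

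4. **A phase boundary.** Suppose a fraction $M^{-\beta}$ of $M$ decisions have standardized effect $\sqrt{2r\log M}$, each experiment has $M^\gamma$ outcomes, and the experiments happen to be independent. The threshold for certifying almost all correct decisions is $r=\max\{2\beta-1,\ \beta-\gamma/2\}$. CLK's confidence sets, and all methods that merge final $p$-values or $e$-values under arbitrary dependence, need $r\ge\beta$ (Corollary 1).

Section 2 gives the model. Sections 3 and 4 develop the bounds and their optimality, and Section 5 treats rare and weak effects. Related work and proofs are in the appendix.

## 2. Setup and Estimand

An agent makes at most $M$ decisions. Decision $i$ has an unobserved label $\theta_i\in\{0,1\}$, equal to one if it is correct. Agent quality is
$$\theta_*=\sum_{i=1}^M c_i\theta_i,$$
where the weights $c_i\ge0$ may be chosen after seeing the data.

### 2.1 Data Generating Process

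Let $R_{i,t}=1$ if decision $i$ is measured in round $t$, and $R_{i,t}=0$ otherwise. A measurement gives nonnegative numbers $e_{i,t}$ and $\bar e_{i,t}$, which are evidence against $\theta_i=1$ and $\theta_i=0$ respectively. The observed history $\mathcal F_t$ includes the schedule for round $t+1$. The trajectory ends at an almost surely finite stopping time $N$.

We put all $J=2M$ hypotheses in one list by setting $\theta_{M+i}=1-\theta_i$, $e_{M+i,t}=\bar e_{i,t}$ and $R_{M+i,t}=R_{i,t}$. CLK's class $\mathcal Q$ is defined by integrability conditions on observed variables together with
$$\mathbb E[\theta_jR_{j,t}(e_{j,t}-1)\mid\mathcal F_{t-1}]\le0\qquad\text{for all }j,t.\tag{1}$$
We strengthen (1) as follows.

**Assumption 1 (Committed Labels).** There is a filtration $\mathcal G_t\supseteq\mathcal F_t$ such that, for all $j$ and $t$, the variable $\theta_jR_{j,t}$ is $\mathcal G_{t-1}$-measurable and $\mathbb E[e_{j,t}\mid\mathcal G_{t-1}]\le1$ on $\{\theta_jR_{j,t}=1\}$.

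This is the usual situation when a change is fixed first and then tested on fresh data. Decisions, labels and schedules may depend on all earlier results. The joint distribution of the $e$-values within a round is unrestricted.

**Example 1 (Win–loss experiments).** A measurement compares a change with its baseline and returns $Y_{i,t}\in\{-1,1\}$. Its conditional mean is nonnegative if the change is correct and nonpositive otherwise. We take $e_{i,t}=1-Y_{i,t}$ and $\bar e_{i,t}=1+Y_{i,t}$. All comparisons in a round may use the same user or benchmark input.

**Definition 1 (Uniformly Valid Lower Confidence Bound).** A statistic $B$ is uniformly valid at level $\alpha$ if $\mathbb P(B>\theta_*)\le\alpha$ under every law satisfying Assumption 1.

### 2.2 Why Commitment Matters

Condition (1) constrains each label separately, so it allows the uncertain labels to move together.

**Proposition 1 (No Pooling under Condition (1)).** Let $\mathcal C$ be a $(1-\alpha)$ confidence set for $\theta_*$ that is valid over $\mathcal Q$. Fix $Q\in\mathcal Q$ and $\tau\in(0,1/2]$, and put $\bar\theta_i=Q(\theta_i=1\mid\mathcal F_N)$. With probability at least $1-\alpha/\tau$,
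$$\inf\mathcal C\le\sum_{i=1}^Mc_i\mathbf 1\{\bar\theta_i>1-\tau\}
\qquad\text{and}\qquad
\sup\mathcal C\ge\sum_{i=1}^Mc_i\mathbf 1\{\bar\theta_i\ge\tau\}.$$

On this event, every decision with $\tau\le\bar\theta_i\le1-\tau$ adds its full weight to the width, however many decisions there are.

## 3. Confidence Bounds for Agent Quality

Choose $\mathcal F_{t-1}$-measurable weights $w_{j,t}\ge0$ that vanish when $R_{j,t}=0$. Put $A_{j,t}=\sum_{s\le t}w_{j,s}(e_{j,s}-1)$. CLK's estimators are
$$\hat\theta^U_t=\sum_{i=1}^M\max\{c_i-A_{i,t},-A_{M+i,t}\},\qquad
\hat\theta^L_t=\sum_{i=1}^M\min\{c_i+A_{i,t},A_{M+i,t}\}.$$

To measure dependence, choose $\mathcal F_{t-1}$-measurable forecasts $\hat e_{j,t}\in[0,2]$. Let $\xi_t\in\mathbb R^J$ have coordinates $w_{j,t}(e_{j,t}-\hat e_{j,t})$, and define
$$\Gamma_t=\sum_{s\le t}\xi_s\xi_s^\top,\qquad
\hat\sigma_t^2=\min\Big\{\sum_jg_j:\operatorname{diag}(g)\succeq\Gamma_t\Big\},\qquad
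b_t=\max_{s\le t}\sum_jw_{j,s}.$$
The semidefinite program $\hat\sigma_t^2$ bounds $v^\top\Gamma_tv$ for every candidate label vector $v$. The quantity $b_t$ is the largest total stake in one round. Our radius is
$$\Delta_t(\alpha)=\min_{k\in\mathbb N_0:\,2^k\ge4b_t}\Big\{2^{-k}\hat\sigma_t^2+2^k\log\frac{(k+1)(k+2)}{\alpha}\Big\}.$$

**Theorem 1 (Uniform Coverage).** Under Assumption 1, with probability at least $1-\alpha$,
$$\sum_{j=1}^J\theta_jA_{j,t}\le\Delta_t(\alpha)\qquad\text{for all }t.\tag{2}$$
On this event, $\hat\theta_t^L-\Delta_t(\alpha)\le\theta_*\le\hat\theta_t^U+\Delta_t(\alpha)$ for all $t$ and all choices of $(c_i)$. Moreover, with $\ell_t=\log(1/\alpha)+2\log(3+\log_2(1+4b_t+\hat\sigma_t))$,
$$\Delta_t(\alpha)\le3\hat\sigma_t\sqrt{\ell_t}+(8b_t+2)\ell_t.\tag{3}$$

Neither the radius nor the proof uses the cap $M$, so the number of decisions may be random and unbounded.

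### 3.1 Comparison with an Oracle

An oracle that knows the conditional distributions, and guards against every $v\in[-1,1]^J$, would use the variance
$$\sigma_t^2=\max_{v\in[-1,1]^J}\ v^\top\Big(\sum_{s\le t}\mathbb E[\xi_s\xi_s^\top\mid\mathcal G_{s-1}]\Big)v.$$
There may be far fewer rounds than decisions, so the matrix cannot be estimated accurately. The one number we need can still be bounded. Let $W_t=\sum_j\max_{s\le t}w_{j,s}$, $\bar W_t=1\vee W_t$ and $\bar b_t=1\vee b_t$.

**Theorem 2 (Oracle Inequality).** Suppose that all $e_{j,t}\in[0,2]$, and let $\delta\in(0,1)$. With probability at least $1-\delta$, for all $t$,
$$\hat\sigma_t^2\le\pi\sigma_t^2+64\pi\,\bar b_t\bar W_t\log\frac{J(3+\log_2\bar b_t)}{\delta}.$$

For example, suppose all experiments run together for $n\le M^2$ rounds with weights of order $n^{-1/2}$. The oracle variance is of order $M$ for uncorrelated, centered increments and can be of order $M^2$ for identical ones. The remainder is about $(M^2/n)\log M$. A union bound over label vectors would have $M$ in place of $\log M$.

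## 4. Counting Correct Decisions

We now take Example 1 with $c_i=1$. Each of $M$ decisions receives exactly $n$ outcomes, on any adaptive schedule. Let $X_i$ be its number of wins. For $x\in\{1,\dots,n\}$, put
$$p_x=\mathbb P(\operatorname{Bin}(n,\tfrac12)\ge x),\qquad D_x=\#\{i:X_i\ge x\}.$$

Fix $x$. Suppose decision $i$ is about to receive its $k$th outcome and has $s$ wins so far. We set $w_{i,t}=0$ and
$$w_{M+i,t}=\tfrac12\,\mathbb P\big(\operatorname{Bin}(n-k,\tfrac12)=x-1-s\big).\tag{4}$$
The forecast $\hat e_{M+i,t}$ is one plus the average of its previous outcomes, where an empty average is zero. These weights replicate the sign test: $A_{M+i,N}=\mathbf 1\{X_i\ge x\}-p_x$.

Write $\Delta^x$ for the resulting radius $\Delta_N(\alpha/n)$, and define
$$\hat B=\max_{1\le x\le n}\Big(\frac{D_x-Mp_x-\Delta^x}{1-p_x}\Big)_+.\tag{5}$$
Without $\Delta^x$, the fraction is Storey's (2002) estimate of the number of false nulls. Formula (5) has the form of the Meinshausen–Rice bound, with a measured radius in place of one calibrated under independence.

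The next assumption is used only to analyze power. The procedure does not know its parameters.

**Assumption 2 (Stable Effects and Covariance Bound).** Each decision has an effect $\mu_i$ such that $\mu_iR_{i,t}$ is $\mathcal G_{t-1}$-measurable and $\mathbb E[Y_{i,t}\mid\mathcal G_{t-1}]=\mu_i$ whenever $R_{i,t}=1$. For some $\Lambda\ge1$ and $\rho\in[0,1]$,
$$\operatorname{Var}\Big(\sum_iy_iR_{i,t}Y_{i,t}\,\Big|\,\mathcal G_{t-1}\Big)\le\Lambda\|y\|_2^2+\rho\|y\|_1^2\qquad\text{for all }t\text{ and }y\in\mathbb R^M.$$

This allows, for example, clusters of size $\Lambda$ together with correlations up to $\rho$ between clusters. For $\delta\in(0,1)$, set
$$L=\log\frac{8Mn}{\alpha\delta},\qquad K_x=\min\{Mp_x+\mathbb ED_x,\ M(1-p_x)+M-\mathbb ED_x\}.$$
Below, $C$ and $c$ denote positive absolute constants.

**Theorem 3 (Validity and Adaptation).** The bound $\hat B$ is uniformly valid at level $\alpha$. If Assumption 2 holds and $\min(p_x,1-p_x)\ge(Mn)^{-2}$, then with probability at least $1-\delta$,
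$$\Delta^x\le\frac{CL^4}{\delta}\Big\{\sqrt{\Lambda(K_x+1)}+K_x\sqrt{\rho+1/n}\Big\}.$$

The term $K_x/\sqrt n$ remains even for independent data. The following example shows where it comes from.

**Example 2 (An outage that did not happen).** Under $P$, all $M$ experiments run together and all outcomes are independent with mean $1/n$. Under $Q$, each round independently has an outage with probability $1/(n+1)$, in which every change loses. Other rounds are drawn as under $P$.

Every outcome has mean zero under $Q$, so all labels may be zero. With probability at least $1/e$, no outage occurs. Hence every uniformly valid bound satisfies $P(B>0)\le e\alpha$, however large $M$ is.

### 4.1 Instance-wise Sharpness

We study optimality in the standard null proportion model, where incorrect decisions have no effect. Let $G$ be any distribution on $[0,1]$ with $G(\{0\})\ge1/2$, and let $\Lambda$ be an integer dividing $M$.

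Under $P_{G,\Lambda}$, draw $M/\Lambda$ independent effects from $G$. For each effect, draw an independent stream of $n$ i.i.d. outcomes with that mean. Each effect and its stream are shared by $\Lambda$ decisions. All experiments run together, and $\theta_i=\mathbf 1\{\mu_i>0\}$. The case $\Lambda=1$ is independence.

Put $F_x=P_{G,\Lambda}(X_1\ge x)$ and define
$$\operatorname{pen}(p)=\sqrt{\frac{\Lambda p(1-p)}{M}}+\frac{p(1-p)}{\sqrt n},\qquad
\psi(a)=\max_{1\le x\le n}\Big(\frac{F_x-p_x-a\operatorname{pen}(p_x)}{1-p_x}\Big)_+.$$
The value $\psi(0)$ is the identifiable proportion of correct decisions in the sense of Genovese and Wasserman (2004). Our main theorem shows that the penalized version is the certifiable proportion.

**Theorem 4 (Instance-wise Sharpness).** Let $\delta\in(0,1)$ and $\varepsilon\in(0,1/2]$, and put $a_+=CL^4/\delta$ and $a_-=c\delta^2/\sqrt L$. The following hold under every $P_{G,\Lambda}$.

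(a) If $n\ge(a_+/\varepsilon)^2$, then with probability at least $1-\delta$,
$$\hat B\ge(1-\varepsilon)M\psi(a_+)-a_+^2\Lambda/\varepsilon.$$

(b) Every uniformly valid level-$\alpha$ bound $B$ satisfies, with probability at least $1-\alpha-\delta$,
$$B\le(1+\varepsilon)M\psi(a_-)+\Lambda/(\varepsilon\delta).$$

The competitor in (b) may be designed with full knowledge of $G$ and $\Lambda$. The first term of the penalty is sampling error. The second is the price of remaining valid under unknown dependence.

## 5. Case Study: Rare and Weak Improvements

We use the scaling of Donoho and Jin (2004). Fix $\beta\in(0,1)$, $r>0$, $\gamma>0$ and $\kappa\in[0,1-\beta)$. Let $M\to\infty$ with
$$n=M^{\gamma+o(1)},\qquad\Lambda=M^{\kappa+o(1)},\qquad\mu=\sqrt{2r\log M/n}.$$
Let $G$ put mass $M^{-\beta}$ at $\mu$ and the rest at zero. Define
$$r_*=\max\{2\beta-1+\kappa,\ \beta-\gamma/2\}.$$

**Corollary 1 (Certification Boundary).** Fix $\alpha,\varepsilon\in(0,1)$. Under $P_{G,\Lambda}$:

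(a) If $r>r_*$, then $\mathbb P(\hat B\ge(1-\varepsilon)\theta_*)\to1$.

(b) If $r<r_*$, every uniformly valid bound has $\limsup\mathbb P(B>\varepsilon\theta_*)\le\alpha$.

(c) If $r<\beta$, then $\limsup\mathbb P(B>\varepsilon\theta_*)\le4\alpha$ for every level-$\alpha$ bound valid over CLK's class. The same holds for every bound that is valid, for fixed labels, under all joint laws in which each incorrect decision's stream is by itself a sequence of fair coin tosses.

The second class in (c) includes all methods that compute one $p$-value or $e$-value from each stream and merge them under arbitrary dependence. Since $r_*<\beta$, there is always a range in which $\hat B$ certifies almost every correct decision while these methods typically certify a vanishing fraction.

When $\kappa=0$ and $\gamma\ge2(1-\beta)$, the boundary is $2\beta-1$. This is the boundary that Meinshausen and Rice reach by assuming independence.

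## 6. Conclusions

Inconclusive experiments can certify an agent's quality without a model for their dependence. It is enough that labels are committed and that evidence is valid given the common past. For win–loss experiments, an explicit penalized version of Storey's formula describes what can be certified.

The optimality results have three limits. They concern win–loss data with nonnegative effects, although coverage holds for general $e$-values. The logarithmic factors are not optimized, and we have not studied numerical performance. Finally, the proof of Theorem 4(b) uses conditional means that vary over time, as the $e$-value model permits. A method that assumes constant effects might certify more on some instances.

# Appendix

## Related Work

**Null proportion estimation.** Genovese and Wasserman (2004) and Meinshausen and Rice (2006) give confidence bounds for independent $p$-values. Cai, Jin and Low (2007) reach weaker signals by exploiting a Gaussian mixture model. Our optimality statement is relative to all procedures valid under the nonparametric Assumption 1.

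**Learning dependence from data.** Efron (2010) relates the accuracy of tail counts to estimable correlations, and Jeng (2023) calibrates proportion estimators using the joint null distribution. Permutation methods adapt to dependence in finite samples under a joint invariance assumption (Meinshausen and Bühlmann, 2005; Blanchard, Neuvial and Roquain, 2020). We assume no such invariance, and Example 2 violates joint sign symmetry.

**Confidence bounds with $e$-values.** Vovk and Wang (2023) and Vovk (2026) develop $e$-value versions of the bounds of Goeman and Solari (2011). Vovk and Wang (2024) and Fischer and Ramdas (2024) gain power when hypotheses are tested one after another. Tavyrikov, Goeman and de Heide (2026) show that a common filtration reduces the Simes correction, but does not improve the calibration of a fixed threshold count based on final $p$-values. Our gain comes from using the paths. De Heide (2026) studies growing families of hypotheses and leaves random arrivals and history-dependent merging open.

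**Tools.** The supermartingale in Theorem 1 is a standard empirical Bernstein construction with predictable centering, as in Howard et al. (2021). Formula (4) is binomial option replication (Cox, Ross and Rubinstein, 1979). Related constructions for single tests appear in Koning and van Meer (2025) and Martinez-Taboada and Ramdas (2026). Hiding a mean in a rare event goes back to Bahadur and Savage (1956).

## Proofs of Main Results

Besides the inequalities of Ville and Hoeffding, we use two published results. First, for positive semidefinite $\Gamma$ (Nesterov, 1998),
$$\min_{\operatorname{diag}(g)\succeq\Gamma}\sum_jg_j=\max_{Z\succeq0,\ Z_{jj}=1}\operatorname{tr}(\Gamma Z)\le\frac\pi2\max_{v\in\{-1,1\}^J}v^\top\Gamma v.\tag{6}$$
Second, for a fixed symmetric matrix $S$ and a bounded random symmetric matrix $H$, Lieb's theorem gives (Tropp, 2011)
$$\mathbb E\operatorname{tr}\exp(S+H)\le\operatorname{tr}\exp(S+\log\mathbb Ee^H).\tag{7}$$

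### Proof of Proposition 1

Keep the law of the observations. Draw an independent uniform variable $U$ on $(0,1)$ and relabel by $\theta_i'=\mathbf 1\{U\le\bar\theta_i\}$. Each label has the same conditional mean given $\mathcal F_N$ as before. Thus (1) is preserved and the new law lies in $\mathcal Q$.

If $U>1-\tau$, the new quality is at most the first sum in the proposition. If $U\le\tau$, it is at least the second sum. Whenever either asserted inequality fails, the conditional probability of noncoverage given the observations is therefore at least $\tau$. Such observations have probability at most $\alpha/\tau$. ∎

### Proof of Theorem 1

Fix $k\ge0$ and let $\lambda_t=2^{-k}\mathbf 1\{4b_t\le2^k\}$, which is predictable. Put
$$x_t=\lambda_t\sum_j\theta_j\xi_{j,t},\qquad y_t=\lambda_t\sum_j\theta_jw_{j,t}(1-\hat e_{j,t}).$$
Then $x_t\ge-2\lambda_tb_t\ge-1/2$. By Assumption 1, $y_t$ is $\mathcal G_{t-1}$-measurable and $\mathbb E[x_t\mid\mathcal G_{t-1}]\le y_t$. Since $e^{x-x^2}\le1+x$ for $x\ge-1/2$,
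$$\mathbb E[e^{x_t-y_t-x_t^2}\mid\mathcal G_{t-1}]\le e^{-y_t}(1+y_t)\le1.$$

Apply Ville's inequality to the product of these factors at level $\alpha/((k+1)(k+2))$, and sum over $k$. With probability at least $1-\alpha$, whenever $2^k\ge4b_t$,
$$2^{-k}\sum_j\theta_jA_{j,t}-4^{-k}\theta^\top\Gamma_t\theta\le\log\frac{(k+1)(k+2)}{\alpha}.$$
Since $\theta^\top\Gamma_t\theta\le\hat\sigma_t^2$, this proves (2).

Evaluating each maximum and minimum at the true label gives
$$\hat\theta_t^U\ge\theta_*-\sum_j\theta_jA_{j,t},\qquad \hat\theta_t^L\le\theta_*+\sum_j\theta_jA_{j,t},$$
which proves coverage.

For (3), take the least $k$ with $2^k\ge z:=\max(1,4b_t,\hat\sigma_t/\sqrt{\ell_t})$. Then $2^k\le2z$. Since $\ell_t\ge1$, we have $k\le1+\log_2(1+4b_t+\hat\sigma_t)$, so the logarithm in the radius is at most $\ell_t$. Hence $\Delta_t(\alpha)\le\hat\sigma_t\sqrt{\ell_t}+2z\ell_t$, which gives (3). ∎

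### Proof of Theorem 2

The natural scale of each coordinate is its largest weight, which is not known in advance. We therefore give each hypothesis one coordinate for every possible scale.

**Step 1: Lifting.** Fix an integer $l\ge0$ and put $z=2^l$. Define levels $d_k=2^kz/J$ for $0\le k\le\lceil\log_2J\rceil$. When $b_t\le z$, let $k(j,t)$ be the least $k$ with $w_{j,t}\le d_k$, and set
$$\zeta_t(j,k)=\xi_{j,t}\,d_k^{-1/2}\,\mathbf 1\{k=k(j,t)\}.$$
Otherwise set $\zeta_t=0$. This vector has dimension at most $J^2$. Since $|\xi_{j,t}|\le2w_{j,t}$ and $w_{j,t}\le d_{k(j,t)}$, it satisfies $\|\zeta_t\|_2^2\le4z$.

**Step 2: A Matrix Supermartingale.** Let $H_t=\zeta_t\zeta_t^\top/(4z)$ and $\bar H_t=\mathbb E[H_t\mid\mathcal G_{t-1}]$. Since $0\preceq H_t\preceq I$, we have $e^{H_t}\preceq I+2H_t$. Operator monotonicity of the logarithm gives $\log\mathbb E[e^{H_t}\mid\mathcal G_{t-1}]\preceq2\bar H_t$.

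By (7), $\operatorname{tr}\exp\sum_{s\le t}(H_s-2\bar H_s)$ is a nonnegative supermartingale starting at no more than $J^2$. Ville's inequality and a union bound show that, with probability at least $1-\delta$, for all $l$ and $t$,
$$\sum_{s\le t}H_s\preceq2\sum_{s\le t}\bar H_s+\log\frac{J^2(l+1)(l+2)}{\delta}\,I.\tag{8}$$

**Step 3: Returning to Label Vectors.** Work on this event. Fix $t$ and $v\in[-1,1]^J$. Take $l=\lceil\log_2\bar b_t\rceil$, so that $b_t\le z\le2\bar b_t$. Put
$$k_j=\max_{s\le t}k(j,s),\qquad u(j,k)=v_j\sqrt{d_k}\,\mathbf 1\{k\le k_j\}.$$
For $s\le t$ we have $u^\top\zeta_s=v^\top\xi_s$. The indices $k(j,s)$ are predictable, so comparing matrix entries also gives
$$u^\top\mathbb E[\zeta_s\zeta_s^\top\mid\mathcal G_{s-1}]u=v^\top\mathbb E[\xi_s\xi_s^\top\mid\mathcal G_{s-1}]v.$$
Since $d_{k_j}\le z/J+2\max_{s\le t}w_{j,s}$ and $b_t\le W_t$,
$$\|u\|_2^2\le2\sum_jd_{k_j}\le2z+4W_t\le8\bar W_t.$$
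Evaluating (8) at $u$ and multiplying by $4z$ yields
$$v^\top\Gamma_tv\le2\sigma_t^2+128\,\bar b_t\bar W_t\log\frac{J(3+\log_2\bar b_t)}{\delta}.$$
The theorem follows from (6). ∎

### Proof of Theorem 3

Put $\omega=e^{-2L}\le(Mn)^{-2}$. We use the standard bound
$$\max_y\mathbb P(\operatorname{Bin}(j,\tfrac12)=y)\le(j+1)^{-1/2}.\tag{9}$$
For a $[0,1]$-valued supermartingale $(Z_k)$ with constant initial value, integrating Ville's inequality gives
$$\mathbb E\max_kZ_k\le\omega+\int_\omega^1\frac{Z_0}{y}\,dy=\omega+2LZ_0.\tag{10}$$

**Lemma 1 (Binomial Masses).** Let $Z\sim\operatorname{Bin}(j,q)$ with $q\in[1/4,3/4]$, and let $y$ be an integer. If $\mathbb P(Z=y)>\omega$, then $|y-jq|\le\sqrt{jL}$. In all cases,
$$\mathbb P(Z=y)\le C\sqrt{L/(j+1)}\ \mathbb P(Z\ge y)+\omega.$$

*Proof.* The first claim is Hoeffding's inequality. The second is immediate if $j<1600L$ or $\mathbb P(Z=y)\le\omega$. Otherwise, for integers $y\le y'\le y+\sqrt{j/L}$, we have $y'\le jq+2\sqrt{jL}$. Hence
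$$\frac{\mathbb P(Z=y'+1)}{\mathbb P(Z=y')}=\frac{(j-y')q}{(y'+1)(1-q)}\ge1-20\sqrt{L/j}\ge\tfrac12.$$
Multiplying these ratios shows that every mass in this range is at least $e^{-40}\mathbb P(Z=y)$. The range contains at least $\sqrt{j/L}$ integers. ∎

Let $u_k(s)=\mathbb P(s+\operatorname{Bin}(n-k,\frac12)\ge x)$. Then $u_{k-1}(s)$ is the average of $u_k(s+1)$ and $u_k(s)$, and the weight (4) is half their difference.

**Lemma 2 (Largest Weights).** Under Assumption 2, if $\min(p_x,1-p_x)\ge(Mn)^{-2}$, then
$$\mathbb EW_N\le CL^{5/2}(K_x+1)/\sqrt n.$$

*Proof.* Fix a decision and condition on the history just before its first outcome. Its outcomes are then i.i.d. with mean $\mu$ and win probability $q=(1+\mu)/2$. Let $S_k$ count its first $k$ outcomes that are wins, let $w_k$ be its $k$th weight, and put $\phi=\mathbb P(S_n\ge x)$. Write $j=n-k$. Call step $k$ *early* if $j+1\ge n/(48L)^2$, and *late* otherwise.

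*Early steps.* Lemma 1 and $u_k(s+1)\le2u_{k-1}(s)$ give
$$w_k\le CL^{3/2}n^{-1/2}u_{k-1}(S_{k-1})+\omega.$$
Let $Z_k$ be the probability of finishing with at least $x$ wins from $S_k$ if all remaining outcomes had win probability $q\vee\frac12$. This is a supermartingale. It dominates $u_k(S_k)$ and starts at $\max(p_x,\phi)$. By (10), the expected largest early weight is at most
$$CL^{5/2}(p_x+\phi)/\sqrt n+CL^{3/2}\omega.\tag{11}$$

*Late steps with $|\mu|\le24\sqrt{L/n}$.* Late steps exist only if $n>(48L)^2$, so here $|\mu|\le1/2$. Suppose $w_k>\omega$, and put $y=x-1-S_{k-1}$. Lemma 1 gives $|2y-j|\le2\sqrt{jL}$. Therefore
$$\frac{\mathbb P(\operatorname{Bin}(j,q)=y)}{\mathbb P(\operatorname{Bin}(j,\frac12)=y)}=(1+\mu)^y(1-\mu)^{j-y}\ge e^{\mu(2y-j)-j\mu^2}\ge e^{-2}.$$
Thus $w_k\le e^2Z'_{k-1}+\omega$, where $Z'_k=\mathbb P(S_{n-1}=x-1\mid S_k)$ is a martingale for $k\le n-1$.

Since $\phi\ge q\,\mathbb P(S_{n-1}\ge x-1)$, Lemma 1 gives $Z_0'\le C\sqrt{L/n}\,\phi+\omega$. By (10), the bound (11) also covers these weights.

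*Late steps with $|\mu|>24\sqrt{L/n}$.* The condition on $p_x$ and Hoeffding's inequality give $|x-1-n/2|\le2\sqrt{nL}$. If $w_k>\omega$, Lemma 1 then gives $|S_{k-1}-(k-1)/2|\le4\sqrt{nL}$.

On the other hand, $k-1\ge n/2$ implies $|\mathbb ES_{k-1}-(k-1)/2|\ge6\sqrt{nL}$. By Hoeffding's inequality, some late weight exceeds $\omega$ with probability at most $2ne^{-8L}\le\omega$. The expected largest late weight is therefore at most $2\omega$.

Summing (11) over decisions and using $M\omega\le1/\sqrt n$ gives
$$\mathbb EW_N\le CL^{5/2}(Mp_x+\mathbb ED_x+1)/\sqrt n.$$
Exchanging wins with losses and $x$ with $n+1-x$ leaves the weights unchanged. This gives the other term in the definition of $K_x$. ∎

**Step 1: Validity.** With the notation of Lemma 2, $u_k(S_k)-u_{k-1}(S_{k-1})$ equals $w_k$ times the $k$th outcome. Summing gives $A_{M+i,N}=\mathbf 1\{X_i\ge x\}-p_x$.

Apply Theorem 1 at level $\alpha/n$ for each $x$. With probability at least $1-\alpha$, for all $x$,
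$$D_x-\theta_*-(M-\theta_*)p_x\le\sum_{i=1}^M(1-\theta_i)(\mathbf 1\{X_i\ge x\}-p_x)\le\Delta^x.$$
Rearranging gives $\hat B\le\theta_*$.

**Step 2: The Oracle Variance.** Write $W=W_N$, and let $w_i^*$ be the largest weight of decision $i$. Let $\hat\mu_{i,t}$ be the average of its outcomes before round $t$. Assumption 2 and Cauchy–Schwarz give
$$\sigma_N^2\le\Lambda\sum_{i,t}w_{M+i,t}^2+\rho\sum_t\Big(\sum_iw_{M+i,t}\Big)^2+W\sum_iw_i^*\sum_tR_{i,t}(\hat\mu_{i,t}-\mu_i)^2.$$
By (9), the weights of one decision sum to at most $\sqrt n$. The first term is therefore at most $\Lambda\sqrt nW$. The second is at most $\rho nW^2$.

By Hoeffding's inequality, with probability at least $1-2Mn\omega\ge1-\delta/3$, every running average of $k$ outcomes is within $2\sqrt{L/k}$ of its mean. On this event,
$$\sigma_N^2\le\Lambda\sqrt nW+(\rho n+CL^2)W^2.$$

**Step 3: The Radius.** We have $b_N\le W\le M$. By (6), $\hat\sigma_N^2\le\sum_t\|\xi_t\|_1^2\le(Mn)^2$. Hence $\ell_N\le CL$ at level $\alpha/n$. Theorem 2 at level $\delta/3$ and (3) now give
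$$\Delta^x\le C\sqrt L\Big\{\sqrt{\Lambda\sqrt nW}+\sqrt{\rho n}\,W+L(W+1)\Big\}.$$
By Lemma 2 and Markov's inequality, $W\le C\delta^{-1}L^{5/2}(K_x+1)/\sqrt n$ with probability at least $1-\delta/3$. Substituting this bound, and using $\Lambda\ge1$ and $\rho\le1$, completes the proof. ∎

### Proof of Theorem 4(a)

The law $P_{G,\Lambda}$ satisfies Assumption 2 with $\rho=0$. It has $F_x\ge p_x$ and
$$\operatorname{Var}(D_x)=\Lambda MF_x(1-F_x)\le\Lambda K_x.$$
By Theorem 3 and Chebyshev's inequality, there is $a_0=CL^4/\delta\ge1$ with the following property. For each fixed $x$ with $\min(p_x,1-p_x)\ge(Mn)^{-2}$, with probability at least $1-\delta$,
$$D_x-Mp_x-\Delta^x\ge d_x-a_0\big\{\sqrt{\Lambda(K_x+1)}+K_x/\sqrt n\big\},\tag{12}$$
where $d_x=M(F_x-p_x)$. Set $a=a_+=8a_0$.

If $p_x\le1/2$, then $K_x\le2Mp_x+d_x$. The braces in (12) are then at most
$$4M\operatorname{pen}(p_x)+\sqrt{\Lambda d_x}+\sqrt\Lambda+d_x/\sqrt n.$$
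Using $a_0\sqrt{\Lambda d_x}\le\varepsilon d_x/2+a_0^2\Lambda/(2\varepsilon)$ and $a_0/\sqrt n\le\varepsilon/2$, we obtain
$$D_x-Mp_x-\Delta^x\ge(1-\varepsilon)\{d_x-aM\operatorname{pen}(p_x)\}-a_0^2\Lambda/\varepsilon.\tag{13}$$

There is nothing to prove if $\psi(a)=0$. Otherwise, let $x$ attain $\psi(a)$. Each case below uses (12) at one deterministic threshold.

*Case $(Mn)^{-2}\le p_x\le1/2$.* Divide (13) by $1-p_x\ge1/2$.

*Case $p_x>1/2$.* Positivity of $\psi(a)$ gives $a\operatorname{pen}(p_x)\le1-p_x$, and hence $M(1-p_x)\ge a^2\Lambda/2\ge1$. So (12) applies. Since $K_x\le2M(1-p_x)$, its braces are at most $4M\operatorname{pen}(p_x)$. Thus $\hat B\ge M\psi(a)$.

*Case $p_x<(Mn)^{-2}$.* Let $x'<x$ be the largest threshold with $p_{x'}\ge(Mn)^{-2}$. Then $p_{x'}\le(n+1)p_{x'+1}\le1/(2M)$. Consequently,
$$d_{x'}\ge MF_x-1\ge M\psi(a)-1,\qquad M\operatorname{pen}(p_{x'})\le2\Lambda.$$
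Applying (13) at $x'$ gives $\hat B\ge(1-\varepsilon)M\psi(a)-1-2a\Lambda-a_0^2\Lambda/\varepsilon$, which suffices. ∎

### Proof of Theorem 4(b)

We construct a law that satisfies Assumption 1 and produces nearly the same observations, but has only a proportion $\psi(a_-)$ of correct decisions.

Write $a=a_-$, $m=M/\Lambda$, $\eta=\psi(a)$ and $\nu=\operatorname{Bin}(n,\frac12)$. Since $1-F_x\ge(1-p_x)/2$, we have $\eta\le1/2$.

**Step 1: Relabeling.** Relative to fair coin tosses, a stream with $y$ wins has density
$$f(y)=\int(1+\mu)^y(1-\mu)^{n-y}\,dG(\mu),$$
which is nondecreasing in $y$. Choose $T\le\max f$ with $\int\min(f,T)\,d\nu=1-\eta$, and put
$$f_0=\frac{\min(f,T)}{1-\eta},\qquad f_1=\frac{(f-T)_+}{\eta}.$$
If $\eta=0$, then $f_1$ is not needed. Both are nondecreasing densities.

Let $P'$ assign independent Bernoulli($\eta$) labels to the $m$ streams, draw each stream from $f_0$ or $f_1$ according to its label, and make $\Lambda$ copies. The observations have the same law under $P'$ and $P_{G,\Lambda}$.

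**Step 2: The Density $f_0$ Is Close to One.** We claim that
$$\int_{y\ge x}(f_0-1)\,d\nu\le2a\operatorname{pen}(p_x)\qquad(1\le x\le n).\tag{14}$$
Let $x^*$ be the least $y$ with $f(y)\ge T$. If $x^*=0$, then $f_0\equiv1$ and the claim holds.

Otherwise, for $x\le x^*$ the left side is $(F_x-\eta)/(1-\eta)-p_x$. By the definition of $\eta$, this is at most $a\operatorname{pen}(p_x)/(1-\eta)$. For $x>x^*$, the left side is $p_x/p_{x^*}$ times its value at $x^*$. Since $\operatorname{pen}(p)/p$ is nonincreasing, (14) follows.

Put $\tau(y)=\min\{\nu([0,y]),\nu([y,n])\}$. By monotonicity, $(f_0(y)-1)\nu([y,n])$ is at most the integral in (14) with $x=y$. Likewise, $(1-f_0(y))\nu([0,y])$ is at most that integral with $x=y+1$. The integral is zero for $x=0$ and $x=n+1$. Therefore
$$|f_0(y)-1|\le h+\frac{2a}{\sqrt{m\tau(y)}},\qquad h=\frac{2a}{\sqrt n}.$$
We take $c$ small enough that $h\le1/2$.

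**Step 3: Removing What Sampling Error Hides.** Let $g$ be $f_0$ clipped to $[1-h,1+h]$. Then
$$|f_0-g|\le\frac{2a}{\sqrt{m\tau}},\qquad(\sqrt{f_0}-\sqrt g)^2\le\min\{|f_0-g|,\ 2|f_0-g|^2\}.$$
Since $\nu(\tau\le s)\le2s$, integration by parts gives
$$\int_{\tau\le1/m}\tau^{-1/2}\,d\nu\le\frac4{\sqrt m},\qquad\int_{\tau>1/m}\tau^{-1}\,d\nu\le1+2\log m.$$
Hence
$$m\|\sqrt{f_0}-\sqrt g\|_{L^2(\nu)}^2\le8a+8a^2(1+2\log m).$$

Replacing $g$ by the density $\tilde g=g/\int g\,d\nu$ at most doubles this norm. Squared Hellinger distance is subadditive over products. So replacing $f_0$ by $\tilde g$ in $P'$ changes the joint law of labels and observations by at most
$$2\sqrt{8a+8a^2(1+2\log m)}\le\delta/3$$
in total variation, if $c$ is small enough.

**Step 4: Removing What an Outage Hides.** Consider a stream with density $\tilde g$ that has $s$ wins before step $k$. With $Z\sim\operatorname{Bin}(n-k,\frac12)$, its next outcome has conditional mean
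$$\frac{\mathbb E[g(s+1+Z)-g(s+Z)]}{\mathbb E[g(s+1+Z)+g(s+Z)]}\le o_k:=\frac{2h}{\sqrt{n-k+1}}.$$
The denominator is at least one. The numerator is bounded using (9), because the increments of $g$ are nonnegative and sum to at most $2h$. The same formula shows that a stream with density $f_1$ has nonnegative conditional means.

Now define $Q$. Draw labels and latent streams as in $P'$, with $\tilde g$ in place of $f_0$. Independently, let round $k$ have an outage with probability $o_k$. In an outage, every stream with label zero reports $-1$. All other reports equal the latent outcomes.

Let $\mathcal G_k$ contain all labels, and the latent outcomes and outages through round $k$. A stream with label zero has conditional mean at most $(1-o_k)o_k-o_k\le0$. Thus $Q$ satisfies Assumption 1. The probability of any outage is at most
$$\sum_ko_k\le4h\sqrt n=8a\le\delta/3.$$

**Step 5: Conclusion.** The joint laws of labels and observations under $Q$ and $P'$ differ by at most $2\delta/3$ in total variation. Validity under $Q$ gives $P'(B>\theta_*)\le\alpha+2\delta/3$.

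Under $P'$, the quality $\theta_*$ is $\Lambda$ times a $\operatorname{Bin}(m,\eta)$ variable. By Chebyshev's inequality, with probability at least $1-\delta/3$,
$$\theta_*\le M\eta+\sqrt{3\Lambda M\eta/\delta}\le(1+\varepsilon)M\eta+\Lambda/(\varepsilon\delta).$$
Since $B$ has the same law under $P'$ and $P_{G,\Lambda}$, the claim follows. ∎

### Proof of Corollary 1

Apply Theorem 4 with both its parameters $\delta$ and $\varepsilon$ equal to $1/\log M$. Then $a_\pm=M^{o(1)}$, and the condition on $n$ eventually holds. Since $\kappa<1-\beta$, the additive terms are $o(M^{1-\beta})$ and $\theta_*/M^{1-\beta}\to1$ in probability.

Let $P_\mu$ be the law of one stream with effect $\mu$. Put $\phi_x=P_\mu(X\ge x)$ and $\operatorname{LR}(y)=(1+\mu)^y(1-\mu)^{n-y}$. Then $F_x-p_x=M^{-\beta}(\phi_x-p_x)$. Under $P_\mu$, the variable $\log\operatorname{LR}(X)$ has mean $(r+o(1))\log M$ and variance $O(\log M)$. Hence
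$$\log\operatorname{LR}(X)/\log M\to r\quad\text{in }P_\mu\text{-probability}.\tag{15}$$

**(a)** Choose $r'$ with $\max(r_*,0)<r'<r$. Let $x$ be the least $y$ with $\operatorname{LR}(y)\ge M^{r'}$. Then $\phi_x\to1$ by (15), and $p_x\le M^{-r'}$ by Markov's inequality. Therefore
$$a_+\operatorname{pen}(p_x)\le M^{(\kappa-1-r')/2+o(1)}+M^{-r'-\gamma/2+o(1)}=o(M^{-\beta}).$$
Thus $\psi(a_+)\ge(1-o(1))M^{-\beta}$, and Theorem 4(a) applies.

**(b)** Choose $r'\in(r,r_*)$. By (15), $\phi_x\le\min(1,M^{r'}p_x)+o(1)$ uniformly in $x$. For large $M$ and all $p\le1/2$,
$$M^{-\beta}\min(1,M^{r'}p)\le a_-\operatorname{pen}(p).$$
If $r'<2\beta-1+\kappa$, this follows by bounding the minimum by $\sqrt{M^{r'}p}$. If $r'<\beta-\gamma/2$, it follows by bounding the minimum by $M^{r'}p$. So thresholds with $p_x\le1/2$ contribute $o(M^{-\beta})$ to $\psi(a_-)$.

For $p_x>1/2$, we have
$$\frac{F_x-p_x}{1-p_x}\le M^{-\beta},\qquad\frac{a_-\operatorname{pen}(p_x)}{1-p_x}\ge\frac{a_-}2\Big(\sqrt{\Lambda/M}+n^{-1/2}\Big).$$
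Since $r_*>0$, the second quantity is eventually larger, so these thresholds contribute zero. Thus $\psi(a_-)=o(M^{-\beta})$, and Theorem 4(b) applies.

**(c)** For CLK's class, apply Proposition 1 to $[B,\infty)$ with $\tau=1/2$. With probability at least $1-2\alpha$, we have $B\le\#\{i:\bar\theta_i>1/2\}$. The expectation of this count is at most
$$2\sum_i\mathbb E[\theta_i\mathbf 1\{\bar\theta_i>1/2\}]=2M^{1-\beta}P_\mu(\operatorname{LR}>M^\beta-1)=o(M^{1-\beta}),$$
by (15). Markov's inequality gives the claim.

For the second class, define $P'$ as in Step 1 of the preceding proof, now with $T=2$ and
$$\eta=\int(f-2)_+\,d\nu\le M^{-\beta}P_\mu(\operatorname{LR}>M^\beta)=o(M^{-\beta}).$$
Then $f_0\le4$ for large $M$. Modify $P'$ with one independent coin. With probability $1/4$, draw all streams with label zero from $f_0$. Otherwise, draw them from $(4-f_0)/3$.

Given the labels, each such stream is by itself a sequence of fair coin tosses. The modified law dominates $P'/4$, so validity gives $P'(B>\theta_*)\le4\alpha$. Under $P'$, we have $\mathbb E\theta_*=M\eta=o(M^{1-\beta})$. Markov's inequality completes the proof. ∎
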